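# Identification of Hidden Flow Processes from Temperature Fields: An Exact Topological Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery on climate fields aims to recover the flow that carries heat between regions, although hidden drivers confound the temperatures and change the flow itself. We determine when this is possible for stochastic advection–diffusion on a surface $M$. The flow, anisotropic diffusivity, damping, noise level and forcing are unknown functions of position. They change from month to month under a hidden process of arbitrary dimension and temporal dependence. We prove that the temperature fields, with drift readings at $q$ stations, identify the law of this entire process **if and only if $q$ exceeds the Euler characteristic of $M$**. A basin with two islands needs no station, and the whole sphere needs exactly three. No genericity, completeness, variability or non-Gaussianity is assumed. The hidden forcing may be any field of finite expected energy, and the result fails for slightly rougher forcing. The same criterion holds for monthly means of the time-dependent equation, where the flow is recovered in physical units.

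## 1 Introduction

Observational data reveal causal direction only under additional structure. Linear models are usually oriented by non-Gaussian noise (Shimizu et al., 2006), including models with cycles and latent variables (Lacerda et al., 2008; Dai et al., 2026). For nonlinear feedback, conditional independence does not resolve the edges within a strongly connected component (Mooij & Claassen, 2020). Hidden variables are typically recovered under injectivity of integral operators (Hu & Schennach, 2008), a translation structure (Gassiat et al., 2020), or finitely many regimes (Hulsman et al., 2026).

Anonymous (n.d.), whose method is called NCDL, bring these questions together for climate; see also Fu et al. (2026). In their model, a hidden process modulates both the instantaneous effects among regional temperatures and the noise. They fit a directed acyclic graph (DAG) to monthly sea surface temperatures and observe that it resembles the wind field.

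Whether temperatures really determine the flow is left open. Diffusion acts in both directions, so heat transport is not a DAG. Moreover, a latent $z$ that enters every coefficient can undo an orientation. Let $x_1=s_1$ and $x_2=x_1+s_2$, with $s_1,s_2$ independent and Gaussian given $z$. Regression rewrites this as $x_2=s_2'$ and $x_1=b(z)x_2+s_1'$, again with conditionally independent noises. The proof of NCDL's Theorem 3.8 takes the change of noise coordinates to be free of $z$, which excludes this rewriting.

We therefore work with the transport equation itself and ask three questions. *(i)* Which features of transport can hidden drivers not imitate? *(ii)* When do those features determine the flow? *(iii)* Do time-lagged effects change the answer? Our contributions are as follows.

1. We show that the data always identify the joint law of a local *signature* of the transport operators, under any hidden forcing of finite expected energy. This regularity threshold is sharp.
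2. We show that two drifts with the same signature either coincide or agree at no more than $\chi(M)$ interior points. This gives a necessary and sufficient condition for identifying the whole hidden process.
3. We prove the same criterion with time-lagged effects. Lags fix the unit of time but do not save a single station.

To our knowledge, these are the first results that identify a random, time-varying flow from a tracer under unrestricted finite-energy confounding. Appendix C credits the closest work and the tools we borrow.

## 2 Problem Setup

**Transport in the climate system.** We use the linear stochastic model of temperature anomalies (Hasselmann, 1976; Frankignoul, 1985). The domain $M$ is a smooth, compact, connected, oriented surface with area form $\mu$. Its boundary, the coast, may be empty. The Euler characteristic $\chi(M)$ is $2-j$ for a sphere with $j$ land masses removed, and $1-j$ for a basin with $j$ islands.

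**Definition 2.1 (Transport State).** *A transport state $\zeta=(g,\kappa,\sigma,v,\lambda)$ consists of the following smooth objects:*

- *a Riemannian metric $g$ with area form $\mu$, describing the anisotropy of diffusion;*
- *positive functions $\kappa$ (diffusivity), $\sigma$ (noise level) and $\lambda$ (damping);*
- *a divergence-free vector field $v$ tangent to the coast (the flow, a wind or a current).*

*Its transport operator, with the insulating condition $\partial_\nu u=0$ on the coast, is*
$$Lu=-\operatorname{div}(\kappa\nabla_g u)+v\cdot\nabla u+\lambda u .$$

**Definition 2.2 (Data Generating Process).** *For months $t=1,\dots,n$, the hidden variable $z_t=(\zeta_t,f_t)$ consists of a transport state and a forcing $f_t\in L^2(M)$. The observed field $x_t$ solves*
$$L_tx_t=f_t+\sigma_t\epsilon_t, \tag{1}$$
*where the $\epsilon_t$ are independent Gaussian white noises on $L^2(\mu)$, independent of $z=(z_1,\dots,z_n)$. Multiplying (1) by a constant only changes the unit of time, so we normalize the spatial average of $\kappa_t$ to $1$.*

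**Explanation.** On a grid, (1) reads $x_{t,i}=\sum_{j\sim i}b_{ij}(z_t)x_{t,j}+a_i(z_t)+s_{t,i}$, with the noise level depending on $z_t$. This has the form of NCDL's Eq. (2), with feedback allowed. Upstream neighbours receive larger weights than downstream ones, so the flow is the directional part of the causal structure.

**Assumption 2.3 (Bounded Drivers).** *The states $\zeta_t$ lie in some compact set of transport states in the $C^\infty$ topology, and $\mathbb E\|f_t\|^2<\infty$.*

The compact set need not be known. The hidden process may be infinite-dimensional, nonstationary, non-Markov or constant. The forcing may depend on the flow in any way.

**Definition 2.4 (Stations and Identifiability).** *Fix $q\ge0$ distinct interior points, called stations. The data are the fields $x_1,\dots,x_n$ and the values of the drifts $(v_t-\nabla_{g_t}\kappa_t)/\kappa_t$ at the stations. A quantity is identifiable if it agrees in every two models that satisfy the assumptions and give the data the same law.*

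## 3 Main Results

**Theorem 3.1 (Identifiability of the Hidden Process).** *The joint law of $(z_t,x_t)_{t\le n}$ is identifiable if and only if*
$$q>\chi(M).$$
*If $q\le\chi(M)$, some nonzero steady flow is indistinguishable from its reverse.*

| Domain | $\chi(M)$ | Stations needed |
|---|---|---|
| Whole sphere | 2 | 3 |
| Basin without islands | 1 | 2 |
| Basin with one island, or torus | 0 | 1 |
| Basin with two or more islands | negative | 0 |

The proof, in Appendix B.5, combines two phases. The first removes the confounding, and the second recovers the flow.

### 3.1 Phase I: Identifying the Transport Signature under Hidden Forcing

**Additional notation.** For a transport state, put
$$h=\frac{\sigma^2}{\kappa^2}\,g,\qquad B=\frac{\kappa}{\sigma^2}(v-\nabla_g\kappa),\qquad V=\frac{\kappa\lambda}{\sigma^2}.$$
Because $M$ is two-dimensional,
$$D:=\frac{\kappa}{\sigma^2}L=-\Delta_h+B\cdot\nabla+V.$$
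Since $g$ has area form $\mu$, knowing $h$ is equivalent to knowing $g$ and $\sigma/\kappa$. Using the connection, divergence and outer unit normal $\nu$ of $h$, and lowering indices with $h$, define
$$T=2\operatorname{Sym}\nabla B+B\otimes B+(2V-\operatorname{div}_hB)\,h,\qquad \beta=h(B,\nu)\ \text{ on }\partial M. \tag{2}$$
We call $(h,T,\beta)$ the *signature* of the state.

**Theorem 3.2 (Identifiability of the Signature Process).** *For every $M$ and $q$, the joint law of the data and $(h_t,T_t,\beta_t)_{t\le n}$ is identifiable.*

**Proof sketch.** The roughness of a single field reveals $h$. After whitening by $1-\Delta_h$, the tensor $T$ changes the variance at frequency $N$ by order $N^{-2}$. A surface has order $N^2$ modes at that scale, so the total change has a finite limit. A square-integrable forcing contributes nothing to this limit. Repeating the limit on the characteristic functional gives all joint moments of the signatures. See Appendix B.3.

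**Proposition 3.3 (Sharpness of the Forcing Class).** *Let $q=0$, and suppose the forcing is only required to lie in $H^{-s}$ for every $s>0$. Then any two steady transport states with the same $h$ give the data the same law under suitable Gaussian forcings. In particular, the flow is not identifiable on any surface.*

**Discussion of assumptions.** Finite energy takes the place of the usual requirement that confounders have low dimension. The conclusion necessarily concerns laws. For fixed $h$, the conditional laws of one field are mutually equivalent, by (7) below and the Feldman–Hájek theorem. One month's flow therefore cannot in general be read off exactly, but Theorem 3.1 identifies its posterior distribution.

### 3.2 Phase II: Identifying the Flow from Its Signature

**Theorem 3.4 (Topological Rigidity).** *Let two transport states have the same $h$, the same $\beta$, and the same trace-free part of $T$. Suppose their drifts agree at $q>\chi(M)$ interior points. Then $B'=B$, $g'=g$, and $(\kappa',\sigma',v')=c\,(\kappa,\sigma,v)$ for a constant $c>0$. If also $T'=T$, then $\lambda'=c\lambda$.*

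**Proof sketch.** Although (2) is quadratic in $B$, the difference $B'-B$ satisfies a linear Cauchy–Riemann equation and is tangent to the coast. Unless it vanishes identically, all its zeros have positive index. The Poincaré–Hopf theorem then bounds the number of interior zeros by $\chi(M)$. See Appendix B.4.

**Explanation.** Equal-time statistics respond to the way a flow deforms temperature patterns. A rigid rotation deforms nothing, so its sense is invisible. A surface with $\chi(M)<0$ has no such motion, and the theorem shows that it has no other ambiguity either.

### 3.3 Allowing Time-Lagged Effects

Equation (1) treats transport as completed within a month. We now let heat carry over between months, a case discussed in NCDL's Appendix G.

**Definition 3.5 (Time-Lagged Process).** *During month $t$, that is, for $s\in[t-1,t]$, let*
$$d\theta(s)=\big(-L_t\theta(s)+f(s)\big)\,ds+\sigma_t\,dW_s,\qquad x_t=\int_{t-1}^t\theta(s)\,ds, \tag{3}$$
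*in the mild sense. Here $W$ is a cylindrical Wiener process on $L^2(\mu)$, independent of the hidden variables $z=(\zeta_1,\dots,\zeta_n,f,\theta(0))$. The states lie in a compact set and share one unknown metric $g$, and $\mathbb E\big[\|\theta(0)\|^2+\int_0^n\|f(s)\|^2ds\big]<\infty$. The $\kappa_t$ are not normalized.*

**Theorem 3.6 (Identifiability from Monthly Means).** *Let $n\ge3$. Under Definition 3.5, the joint law of the data and $(\zeta_3,\dots,\zeta_n)$ is identifiable if and only if $q>\chi(M)$.*

**Proof sketch.** Memory adds a multiple of $h$ to $T$, which leaves the trace-free part unchanged. The covariance between consecutive months reveals $\kappa_t$ in physical units. Conversely, the lagged correlations that distinguish a rotation from its reverse are weak enough for a finite-energy forcing to imitate. See Appendix B.7.

## 4 Estimation Methodology

The proofs use arbitrarily fine scales, but any prescribed accuracy requires only finitely many measurements. Consider model (1) with $\chi(M)<0$ and a compact set $\mathcal Z$ of pairs $(\zeta,f)$. Let $\varphi^1,\varphi^2,\dots$ be dense in $L^2(M)^n$, for instance step functions on successively finer grids. For a hidden law $\pi$ on $\mathcal Z^n$, put
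$$c_j(\pi)=\mathbb E_\pi\exp\Big(i\sum_t\langle x_t,\varphi_t^j\rangle\Big).$$

**Corollary 4.1 (Finite Resolution).** *For each $\varepsilon>0$ there is $J$ such that, whenever $\max_{j\le J}|c_j(\pi)-c_j(\pi')|\le1/J$, the Prokhorov distance between $\pi$ and $\pi'$ is less than $\varepsilon$.*

For a stationary ergodic record, the empirical averages $\hat c_j$ over windows of length $n$ converge almost surely. Minimizing $\sum_j2^{-j}|c_j(\pi)-\hat c_j|$ is therefore strongly consistent.

## 5 Conclusion

For stochastic advection–diffusion, the topology of the domain decides whether temperature fields identify the hidden flow process. The results assume transport that is linear in temperature and constant within a month, spatially white local noise, drivers independent of that noise, and observation of the whole domain. The model class neither contains nor is contained in NCDL's nonlinear DAG class. We give no convergence rates and report no experiments.

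## Appendix A: Notation and Standard Facts

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. A subscript $h$ refers to the area form $\mu_h=(\sigma^2/\kappa^2)\mu$. We write $H^2_\nu$ for the functions in $H^2$ satisfying the Neumann condition, which is the same for $g$ and $h$. The dual of $H^1$ is $H^{-1}$, with norm $\|\cdot\|_{-1}$, and $L^{-*}=(L^*)^{-1}$. Constants are uniform over compact sets of states.

The first two facts below are standard (Kato, 1966; Taylor, 2011).

**(F1) Elliptic theory.** The operator $v\cdot\nabla$ is skew, so $L^*$ is $L$ with $v$ reversed. Both are isomorphisms $H^1\to H^{-1}$ and $H^2_\nu\to L^2$. Their negatives generate analytic contraction semigroups on $L^2$. Equation (1) means
$$\langle x,L^*\varphi\rangle=\langle f,\varphi\rangle+\epsilon(\sigma\varphi),\qquad\varphi\in H^2_\nu.$$

**(F2) Weyl's law.** The $j$-th Neumann eigenvalue of $1-\Delta_h$ is comparable to $j$. The embeddings $H^2\to H^1$, $H^1\to L^2$ and $H^{1/2}(\partial M)\to L^2(\partial M)$ have singular values $O(j^{-1/2})$. A product of bounded operators containing two such factors has singular values $O(1/j)$, and so is Hilbert–Schmidt.

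**(F3) Wave packets.** Let $a$ be smooth and supported in a fixed compact part of an interior chart with coordinates $y$, and let $|k|\ge1$. Two integrations by parts give
$$|\langle ae^{ik\cdot y},u\rangle|\le C|k|^{-2}\|a\|_{C^2}\|u\|_{H^2}.$$
By (F1), $\|L^{-*}(ae^{ik\cdot y})\|\le C|k|^{-2}\|a\|_{C^2}$. Put $p=\kappa|k|_g^2$. Then $L^*(ae^{ik\cdot y}/p)=(a+a')e^{ik\cdot y}$ with $\|a'\|_{C^2}\le C|k|^{-1}\|a\|_{C^4}$. Hence
$$\big\|L^{-*}(ae^{ik\cdot y})-ae^{ik\cdot y}/p\big\|\le C|k|^{-3}\|a\|_{C^4}. \tag{4}$$

## Appendix B: Theorem Proofs

### B.1 The Energy Identity

**Lemma B.1.** *For $u\in H^2_\nu$, with all operations and integrals taken with respect to $h$,*
$$\|Du\|_h^2=\int_M(\Delta u)^2+\int_MT(\nabla u,\nabla u)+\int_{\partial M}\beta|\nabla u|^2+\int_M\big(2u\,h(\nabla V+VB,\nabla u)+V^2u^2\big). \tag{5}$$

*Proof.* By density, take $u$ smooth with $\partial_\nu u=0$. Two integrations by parts give Rellich's identity:
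$$\begin{aligned}-2\int\Delta u\,(B\cdot\nabla u)&=2\int\nabla B(\nabla u,\nabla u)+\int B\cdot\nabla|\nabla u|^2\\&=2\int\nabla B(\nabla u,\nabla u)-\int(\operatorname{div}B)|\nabla u|^2+\int_{\partial M}\beta|\nabla u|^2.\end{aligned}$$
Also, $-2\int Vu\Delta u=2\int V|\nabla u|^2+2\int u\,h(\nabla V,\nabla u)$. Expand $(-\Delta u+B\cdot\nabla u+Vu)^2$ and substitute. ∎

### B.2 Extracting Hidden Quantities from a Gaussian Mixture

In this subsection, inner products belong to a real separable Hilbert space $\mathcal H$. A *probe* is a sequence, indexed by $N$, of finite families $(\psi_{N,j})_j$ such that, for every $w\in\mathcal H$,
$$\sum_j\langle\psi_{N,j},w\rangle^2\le C\|w\|^2\qquad\text{and}\qquad\sum_j\langle\psi_{N,j},w\rangle^2\to0 .$$
Let $K$ be a Hilbert–Schmidt operator from $\mathcal H$ into a space with orthonormal basis $(e_i)$. Summing over $w=K^*e_i$ and using dominated convergence gives
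$$\sum_j\|K\psi_{N,j}\|^2\le C\|K\|_{\rm HS}^2\qquad\text{and}\qquad\sum_j\|K\psi_{N,j}\|^2\to0. \tag{6}$$

**Lemma B.2.** *Given $z$, let $Y$ be a Gaussian linear process on $\mathcal H$ with mean $m(z)\in\mathcal H$ and covariance $\Sigma(z)$. Assume that $\mathbb E\|m\|^2<\infty$ and that $\|\Sigma\|$ is bounded. Suppose that, for some probe,*
$$r_N(z)=\sum_j\langle(\Sigma-I)\psi_{N,j},\psi_{N,j}\rangle$$
*is uniformly bounded and converges to $r(z)$. For bounded measurable $\Psi$, put $\Phi_\Psi(w)=\mathbb E[\Psi(z)e^{iY(w)}]$. Then*
$$\Phi_{\Psi r}(w)=-\lim_{N\to\infty}\sum_j\big(\partial^2_{\psi_{N,j}}+\|\psi_{N,j}\|^2\big)\Phi_\Psi(w),$$
*where $\partial_\psi$ is the derivative in direction $\psi$. In particular, $\Phi_\Psi$ determines $\Phi_{\Psi r}$.*

*Proof.* The conditional characteristic functional is $F(w)=\exp(i\langle m,w\rangle-\frac12\langle\Sigma w,w\rangle)$. Direct differentiation gives
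$$-(\partial_\psi^2+\|\psi\|^2)F=\Big(\langle(\Sigma-I)\psi,\psi\rangle+\big(\langle m,\psi\rangle+i\langle\Sigma w,\psi\rangle\big)^2\Big)F.$$
Summed over the probe, the squared terms tend to zero and are bounded in modulus by $C(\|m\|^2+\|\Sigma w\|^2)$. This bound is integrable and $|F|\le1$. Dominated convergence justifies both differentiation under the expectation and passage to the limit. ∎

### B.3 Proof of Theorem 3.2

Fix two models with the same law of the data. We omit $t$ when treating a single month.

**Step 1: reading $h$ from one field.** Fix an interior chart, a real cutoff $\rho$ and a covector $\xi\ne0$. Put $Z_j=\langle x,j^2\rho\cos(j\xi\cdot y)\rangle$. By (4),
$$Z_j=\langle f,w_j\rangle+\epsilon(\sigma w_j),\qquad w_j=w_j^0+O_{L^2}(1/j),\qquad w_j^0=\frac{\rho\cos(j\xi\cdot y)}{\kappa|\xi|_g^2}.$$
Condition on $z$. Since $w_j\to0$ weakly, $Z_j-\epsilon(\sigma w_j^0)\to0$ in mean square. The variables $\epsilon(\sigma w_j^0)$ are centred and jointly Gaussian. Their variances converge, and their covariances are $O(1/|j-j'|)$. Therefore
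$$\frac1N\sum_{j\le N}Z_j^2\ \longrightarrow\ \frac12\int\frac{\rho^2\sigma^2}{\kappa^2|\xi|_g^4}\,d\mu\qquad\text{in probability}.$$

Countably many such limits determine the quadratic form $(\kappa/\sigma)|\xi|_g^2$ everywhere. Since $g$ has area form $\mu$, they determine $g$ and $\kappa/\sigma$, and hence $h$. The joint law of the data and $(h_1,\dots,h_n)$ is thus the same in both models.

Conditioning on these metrics preserves all assumptions, for almost every value. From now on, the $h_t$ are deterministic and common to both models.

**Step 2: whitening.** Let $A=1-\Delta_h$ on $H_\nu^2$, and let $G=AD^{-1}$. This is a bounded invertible operator on $L^2(\mu_h)$, and its adjoint is taken in that space. Define
$$R(\psi)=\langle f,\psi/\kappa\rangle+\epsilon(\sigma\psi/\kappa),\qquad Y(\psi)=R(G^*\psi).$$
Given $z$, the process $R$ has identity covariance on $L^2(\mu_h)$.

For $\psi\in H^2_\nu$ we have $G^*\psi=\kappa L^{-*}(\sigma^2\kappa^{-2}A\psi)$. So (F1) gives $Y(\psi)=\langle x,A\psi\rangle_h$. By mean-square continuity, observing $x$ is equivalent to observing $Y$.

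The process $Y=(Y_1,\dots,Y_n)$ on $\bigoplus_tL^2(\mu_{h_t})$ meets the mean and covariance conditions of Lemma B.2. The covariance for one month is $\Sigma=GG^*$. Write $\Sigma^{-1}=I+S$. Then
$$\langle SAu,Au\rangle_h=\|Du\|_h^2-\|Au\|_h^2=:Q(u).$$
Since $\|Au\|_h^2=\int((\Delta_hu)^2+2|\nabla u|_h^2+u^2)\,d\mu_h$, the terms $(\Delta_hu)^2$ cancel. By (5), $Q(u)$ is a bounded quadratic form in $(u,\nabla u|_{\partial M})\in H^1\oplus L^2(\partial M)$. The trace theorem and (F2) show that $S$ has singular values $O(1/j)$. Thus
$$\Sigma-I=-S+S\Sigma S,\qquad\|S\|_{\rm HS}\le C. \tag{7}$$
By (6), every probe of the form $\psi_{N,j}=Au_{N,j}$ satisfies
$$r_N=-\sum_jQ(u_{N,j})+o(1),$$
and the error is uniformly bounded.

**Step 3: two kinds of probe.** For an *interior probe*, take a chart inside $(0,2\pi)^2$, a real cutoff $\rho$, and a closed disc $\Gamma\subset\mathbb R^2\setminus\{0\}$. Use the real and imaginary parts of
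$$N^{-2}\rho(y)e^{ik\cdot y},\qquad k\in\mathbb Z^2\cap N\Gamma.$$
For a *coastal probe*, take coordinates $(y_1,y_2)\in(0,2\pi)\times[0,1)$ in which $\partial_{y_2}$ is normal to the coast $\{y_2=0\}$. Let $\tau$ be a cutoff equal to $1$ near $0$. Use the real and imaginary parts of
$$N^{-3/2}\rho(y_1)\tau(Ny_2)e^{iky_1},\qquad N\le k<2N.$$

All these functions belong to $H^2_\nu$. In both cases Parseval's identity gives
$$\Big\|\sum_jc_ju_{N,j}\Big\|_{H^l}\le CN^{l-2}\|c\|_{\ell^2},\qquad l=0,1,2.$$
The case $l=2$ gives the uniform bound required of a probe. For $w\in H^2_\nu$, the case $l=0$ gives $\sum_j\langle Au_{N,j},w\rangle_h^2\le CN^{-4}\|Aw\|_h^2$. By density, both families $(Au_{N,j})$ are probes.

Now insert them in (5). For the interior probe, the two functions of frequency $k$ together contribute
$$N^{-4}\Big(\int\rho^2\,(T-2h)(k^\sharp,k^\sharp)\,d\mu_h+O(N)\Big),$$
where $\sharp$ raises the index with $h$. Taking Riemann sums,
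$$r_N\to-\int_\Gamma\int_M\rho^2\,(T-2h)(\xi^\sharp,\xi^\sharp)\,d\mu_h\,d\xi. \tag{8}$$
For the coastal probe, the integrals over $M$ total $O(1/N)$. Since $N^{-3}\sum_{N\le k<2N}k^2\to7/3$,
$$r_N\to-\frac73\int_{\partial M}\rho^2\,\beta\,|dy_1|_h^2. \tag{9}$$
In both cases $r_N$ is uniformly bounded. Countably many of these limits, over all months, determine every $T_t$ and $\beta_t$.

**Step 4: iteration.** If $\Psi$ is a polynomial in the station readings, then $\Phi_\Psi$ is the same in both models. By Lemma B.2 and induction, this remains true when $\Psi$ is a polynomial in the readings and the limits (8) and (9).

All these variables are bounded. The Stone–Weierstrass theorem and uniqueness of characteristic functions show that their joint law with $Y$ is the same in both models. On the union of the two compact sets of states, the $T_t$ and $\beta_t$ are continuous functions of the limits. Integrating over the law of $(h_1,\dots,h_n)$ completes the proof. ∎

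### B.4 Proof of Theorem 3.4

**Step 1: a Cauchy–Riemann equation.** Put $\delta=B'-B$ and $m=(B+B')/2$. Since $\beta'=\beta$, the field $\delta$ is tangent to the coast. It vanishes at the $q$ given points, because $B$ is the drift multiplied by the common factor $\kappa^2/\sigma^2$. By (2), the tensor
$$2\operatorname{Sym}\nabla\delta+m\otimes\delta+\delta\otimes m$$
has zero trace-free part.

Take an isothermal coordinate $w=y_1+iy_2$, with $h=e^{2\gamma}|dw|^2$, and write $u=\delta^1+i\delta^2$. Identify the trace-free part of a symmetric matrix $P$ with $\frac12(P_{11}-P_{22})+iP_{12}$. The first term above then becomes $2e^{2\gamma}\partial_{\bar w}u$. The other two together become $e^{4\gamma}(m^1+im^2)u$. Hence
$$\partial_{\bar w}u=au,\qquad a=-\tfrac12e^{2\gamma}(m^1+im^2). \tag{10}$$

**Step 2: counting zeros.** If the coast is nonempty, pass to the Schottky double of $M$. This is a closed connected Riemann surface with Euler characteristic $2\chi(M)$. In a boundary isothermal chart, tangency means that $u$ is real on the real axis. The reflection $u(\bar w)=\overline{u(w)}$ therefore extends $\delta$ to a Lipschitz vector field on the double. It satisfies (10) almost everywhere, with a bounded coefficient.

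On a small disc, let $s$ be the Cauchy transform of $a$. It is continuous, belongs to $W^{1,p}$ for every finite $p$, and satisfies $\partial_{\bar w}s=a$ (Vekua, 1962). Then $\partial_{\bar w}(e^{-s}u)=0$, so $e^{-s}u$ is holomorphic by Weyl's lemma.

By connectedness, either $\delta\equiv0$, or all its zeros are isolated and have index at least $1$. In the second case, the Poincaré–Hopf theorem gives $q\le\chi(M)$ if $M$ is closed, and $2q\le2\chi(M)$ otherwise. Both contradict the hypothesis. Thus $B'=B$.

**Step 3: separating flow and diffusivity.** Equality of the metrics $h$ gives $g'=g$ and $\kappa'/\kappa=\sigma'/\sigma=:c$, which is so far a function. Equality of the fields $B$ gives $v'=cv+\kappa\nabla_gc$. Both flows are divergence-free and tangent to the coast, so
$$0=\int v'\cdot\nabla c\,d\mu=\frac12\int v\cdot\nabla(c^2)\,d\mu+\int\kappa|\nabla_gc|_g^2\,d\mu=\int\kappa|\nabla_gc|_g^2\,d\mu.$$
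Hence $c$ is constant and $v'=cv$. If $T'=T$, then (2) gives $V'=V$, that is, $\lambda'=c\lambda$. ∎

### B.5 Proof of Theorem 3.1

**Sufficiency.** Let $q>\chi(M)$. The normalization of $\kappa$ forces $c=1$ in Theorem 3.4. The map from a state to its signature and station readings is therefore injective. It is continuous, so its inverse is continuous on the image of any compact set. Theorem 3.2 now identifies the joint law of $(\zeta_t,x_t)_{t\le n}$.

Condition on $\zeta_1,\dots,\zeta_n$. For $\varphi_t$ in the domain of $L_t^*$,
$$\mathbb E\,e^{i\sum_t\langle x_t,L_t^*\varphi_t\rangle}=e^{-\frac12\sum_t\|\sigma_t\varphi_t\|^2}\;\mathbb E\,e^{i\sum_t\langle f_t,\varphi_t\rangle}.$$
The domains are dense, so this determines the conditional law of the forcings. The law of $z$ is thus identified, and (1) gives its joint law with the fields.

**Necessity.** Let $q\le\chi(M)$. Then $M$ is a sphere with at most two stations, a disc with at most one, or an annulus or torus with none.

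Area forms of equal total area are related by a diffeomorphism (Moser, 1965; Banyaga, 1974). We may therefore take $(M,\mu)$ to be a round sphere, or a flat disc, cylinder or torus. A further area-preserving diffeomorphism, obtained from Hamiltonian flows supported near paths, moves the stations to the poles or the centre.

Let $g$ be this standard metric and $X$ its rotation field. Then $X$ is a nonzero Killing field that is tangent to the coast and vanishes at the stations. Take
$$\kappa=\sigma=\lambda=1,\qquad v=\pm X, \tag{11}$$
and $f=0$. The transport operators are $L_\pm=A\pm X$. Since $X$ is skew and commutes with $A$, they are normal and adjoint to each other. Hence $L_+^{-1}L_+^{-*}=L_-^{-1}L_-^{-*}$. The two sequences of independent centred Gaussian fields have the same law, and all station readings are zero. ∎

### B.6 Proof of Proposition 3.3

By Step 2 of Appendix B.3, $\Sigma-\Sigma'$ has singular values $O(1/j)$. Split it into positive and negative parts, $\Sigma-\Sigma'=P_+-P_-$.

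In the first model, let $\tilde f=\kappa f/\sigma^2$ be centred Gaussian with covariance $G^{-1}P_-G^{-*}$ relative to $L^2(\mu_h)$. In the second, use $G'^{-1}P_+G'^{-*}$. Draw the forcings independently across months. The whitened fields then have the same covariance, $\Sigma+P_-=\Sigma'+P_+$.

Both forcing covariances have eigenvalues $O(1/j)$. By (F2), for every $s>0$,
$$\mathbb E\|A^{-s/2}\tilde f\|_h^2\le C\sum_jj^{-1-s}<\infty.\qquad∎$$

### B.7 Proof of Theorem 3.6

**Step 1: an energy estimate.** Let $\Lambda$ be $L$ with $v=0$, so that $\langle\Lambda^{-1}e,e\rangle$ is comparable to $\|e\|_{-1}^2$. If $(\partial_s+L^*)e=F$, then
$$\begin{aligned}\frac d{ds}\langle\Lambda^{-1}e,e\rangle&=-2\|e\|^2-2\langle e,v\cdot\nabla\Lambda^{-1}e\rangle+2\langle\Lambda^{-1}F,e\rangle\\&\le-\|e\|^2+C\|e\|_{-1}^2+C\|\Lambda^{-1}F\|^2.\end{aligned}$$
Gronwall's inequality yields
$$\|e(1)\|_{-1}^2+\int_0^1\|e\|^2ds\le C\|e(0)\|_{-1}^2+C\int_0^1\|\Lambda^{-1}F\|^2ds. \tag{12}$$
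Given $z$, the mild solution satisfies
$$\operatorname{Var}\theta(t)(\varphi)=\int_0^1\|\sigma_te^{-sL_t^*}\varphi\|^2ds+\operatorname{Var}\theta(t-1)(e^{-L_t^*}\varphi).$$
By (12) and induction, this is at most $C\|\varphi\|_{-1}^2$. The conditional mean of $\theta(t)$ lies in $L^2$, and its norm has a finite second moment.

**Step 2: the exact covariance.** Integrating (3) over a month gives, for $\varphi\in H^2_\nu$,
$$\langle x_t,L_t^*\varphi\rangle=\int_{t-1}^t\langle f,\varphi\rangle\,ds+(W_t-W_{t-1})(\sigma_t\varphi)+\theta(t-1)(\varphi)-\theta(t)(\varphi). \tag{13}$$
If $\varphi\to0$ weakly in $L^2$, then $\|\varphi\|_{-1}\to0$. The last two terms then tend to zero in conditional mean square. Step 1 of Appendix B.3 therefore applies, and we may again treat the $h_t$ as fixed.

Define $R_t(\psi)$ as the right side of (13) at $\varphi=\psi/\kappa_t$, and put $Y_t(\psi)=R_t(G_t^*\psi)$. As before, observing $Y$ is equivalent to observing the fields.

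For $\psi=(\psi_1,\dots,\psi_n)$, put $\varphi_t=\psi_t/\kappa_t$ and $\varphi_{n+1}=0$. Define backwards
$$\eta_n=-\varphi_n,\qquad\eta_t=\varphi_{t+1}-\varphi_t+e^{-L_{t+1}^*}\eta_{t+1}.$$
Collecting the stochastic integrals month by month gives
$$\operatorname{Var}\Big(\sum_tR_t(\psi_t)\,\Big|\,z\Big)=\sum_t\int_0^1\big\|\sigma_t(\varphi_t+e^{-sL_t^*}\eta_t)\big\|^2ds=\sum_t\|\psi_t\|_{h_t}^2+E(\psi). \tag{14}$$
Here, with $\eta_t'=\eta_t-e^{-L_t^*}\eta_t$,
$$E(\psi)=\sum_t\Big(2\langle\sigma_t^2\varphi_t,L_t^{-*}\eta_t'\rangle+\int_0^1\|\sigma_te^{-sL_t^*}\eta_t\|^2ds\Big).$$
By (F1) and (12), this is a bounded quadratic form in $(\varphi,\eta,\eta')$ for the $H^{-1}$ norms. Thus $Y$ meets the mean and covariance conditions of Lemma B.2. Compared with Appendix B.3, $r_N$ has the extra term $\sum_jE(G^*\psi_{N,j})$, where $G=\bigoplus_tG_t$.

**Step 3: negligible terms.** Use the probes $\psi_{N,j}=(\alpha_tA_tu_{N,j})_t$, with $\alpha_t\in\{0,1\}$ and $u_{N,j}$ as in Appendix B.3. Since $\|Au\|_{-1}\le C\|u\|_{H^1}$, the sum $\sum_j\|\psi_{N,j}\|_{-1}^2$ is $O(1)$ for interior probes and $O(1/N)$ for coastal probes.

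The operator $G_t-I=(A_t-D_t)D_t^{-1}$ is bounded from $L^2$ to $H^1$. By (F2) it is Hilbert–Schmidt from $H^1$ to $L^2$. Hence $G_t^*-I$ is Hilbert–Schmidt from $L^2$ to $H^{-1}$. The operator $e^{-L_t^*}$ is bounded from $L^2$ to $H^2$, and so is Hilbert–Schmidt on $L^2$.

By (6) and Cauchy–Schwarz, we may therefore make two replacements in the extra term: $G^*$ by $I$, and both $\eta_t$ and $\eta_t'$ by $\varphi_{t+1}-\varphi_t$. The resulting error is uniformly bounded and tends to zero. In particular, the coastal limit (9) is unchanged.

**Step 4: the interior limit.** Consider a packet $\eta=ae^{ik\cdot y}$, with $|k|$ comparable to $N$ and $a$ bounded in $C^4$. Put $p=\kappa|k|_g^2$. Then $F=(\partial_s+L^*)(e^{-sp}\eta)$ is a packet whose amplitude has $C^2$ norm at most $CNe^{-csN^2}$, for some $c>0$.

By (F3) applied to $\Lambda$, we have $\|\Lambda^{-1}F\|\le CN^{-1}e^{-csN^2}$. So (12) gives
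$$\int_0^1\|e^{-sL^*}\eta-e^{-sp}\eta\|^2ds=O(N^{-4}),$$
and hence
$$\int_0^1\|\sigma e^{-sL^*}\eta\|^2ds=\int\frac{\sigma^2|a|^2}{2p}\,d\mu+O(N^{-3}). \tag{15}$$

For the interior probe at frequency $k=N\xi$, the function $\varphi_t$ is a packet with amplitude $a_t+O(1/N)$, where
$$a_t=\alpha_t\,\rho\,\frac{|\xi|_{h_t}^2}{\kappa_t}=\alpha_t\,\rho\,\frac{\kappa_t|\xi|_g^2}{\sigma_t^2},\qquad a_{n+1}=0.$$
By (4) and (15), its real and imaginary parts together contribute
$$N^{-2}\sum_t\int\frac{\sigma_t^2}{\kappa_t|\xi|_g^2}\Big(2a_t(a_{t+1}-a_t)+\tfrac12(a_{t+1}-a_t)^2\Big)d\mu+O(N^{-3}).$$
Summing over $k$, the extra term converges boundedly to
$$\sum_t\int_\Gamma\int_M\frac{\rho^2|\xi|_{h_t}^2}{\kappa_t}\big(\alpha_{t-1}\alpha_t-\vartheta_t\alpha_t^2\big)\,d\mu\,d\xi, \tag{16}$$
where $\alpha_0=0$, $\vartheta_1=\frac32$, and
$$\vartheta_t=\frac32-\frac{\kappa_t\sigma_{t-1}^2}{2\kappa_{t-1}\sigma_t^2}\qquad(t\ge2).$$

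**Step 5: sufficiency.** By (8), (9) and (16), the single-month limits determine $\beta_t$ and $T_t+\vartheta_t(\kappa_t/\sigma_t^2)h_t$. They therefore determine the trace-free part of $T_t$. Together with the readings, they determine $B_t$, by Theorem 3.4.

Subtracting two single-month limits from the limit for months $t-1$ and $t$ isolates the term $\alpha_{t-1}\alpha_t$ in (16). This determines $\kappa_t$ for $t\ge2$, and then $\sigma_t$ and $v_t$. For $t\ge3$ the function $\vartheta_t$ is now known, so $T_t$ and $\lambda_t$ follow.

Thus $(\zeta_3,\dots,\zeta_n)$ is a function of the readings and countably many probe limits. This function is continuous, by compactness. Step 4 of Appendix B.3 identifies the joint law of these states and the data.

**Step 6: necessity.** Let $q\le\chi(M)$. Take the states (11) in every month, with $\theta(0)=0$. Choose a complex orthonormal basis with $Ae_j=\gamma_je_j$ and $Xe_j=i\omega_je_j$. Then $\gamma_j$ is comparable to $j$, and $|\omega_j|\le C\sqrt{\gamma_j}$.

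The conditional covariances $\Sigma_\pm$ of $Y$ split into $n\times n$ blocks, one for each $j$. Put $\ell=\gamma_j\mp i\omega_j$. By (14), the form of this block at $c\in\mathbb C^n$, with $c_{n+1}=0$, is
$$\frac{\gamma_j^2}{|\ell|^2}\sum_t\Big(|c_t|^2+2\operatorname{Re}\frac{\bar c_t(c_{t+1}-c_t)}{\ell}+\frac{|c_{t+1}-c_t|^2}{2\gamma_j}\Big)+O(e^{-\gamma_j}|c|^2).$$
Reversing the flow changes the block by $O(|\omega_j|/\gamma_j^2+e^{-\gamma_j})=O(j^{-3/2})$. This is summable. Hence $\Sigma_+-\Sigma_-=P_+-P_-$, with $P_\pm$ positive and of trace class.

Now take forcings that are constant within each month. The map from $(f_1,\dots,f_n)$ to the conditional mean of $Y$ is bounded and block lower triangular. Its diagonal block is
$$AL_\pm^{-1}\Big(I-\int_0^1e^{-sL_\pm}\,ds\Big).$$
This block is invertible because $\|e^{-sL_\pm}\|\le e^{-s}$, so the whole map is invertible.

We can therefore choose centred Gaussian forcings of finite expected energy such that the conditional mean has covariance $P_-$ in the first model and $P_+$ in the second. Both models then give $Y$ the covariance $\Sigma_++P_-=\Sigma_-+P_+$, and all readings vanish. The data have the same law, while the flows are opposite. ∎

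### B.8 Proof of Corollary 4.1

By the coercive weak formulation, $L^{-*}\varphi$ depends continuously on the state. The conditional characteristic functional is therefore bounded and continuous on $\mathcal Z^n$, and each $c_j$ is weakly continuous in $\pi$.

Suppose no $J$ works. The set of laws on $\mathcal Z^n$ is compact, so a subsequence of counterexamples converges to two laws at distance at least $\varepsilon$ with all $c_j$ equal. By density of the test functions, these laws give the fields the same distribution. This contradicts Theorem 3.1. ∎

## Appendix C: Extended Related Work

**Flows from tracers.** Ostrovskii & Piterbarg (1995) invert a stochastic transport model using temperature time series. Borggaard et al. (2018) prove posterior consistency for a steady flow, given chosen initial conditions and observations over time. Altmeyer et al. (2024) and Strauch & Tiepner (2024) estimate transport coefficients of stochastic equations from local measurements recorded continuously in time, and obtain rates. These works estimate a fixed flow. Here the flow is itself a hidden process, the forcing is an arbitrary finite-energy confounder, and the observations are equilibrium fields or monthly means.

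**Separating local structure from confounding.** Chandrasekaran et al. (2012) separate a sparse precision matrix from a low-rank latent term. Guan et al. (2023) use the absence of spatial confounding at high frequencies. Phase I follows both ideas, with a differential operator in place of sparsity and finite energy in place of low rank.

**Borrowed tools.** Reading leading coefficients from one rough realization goes back to Baxter (1956); Lassas et al. (2008) use the idea in an inverse problem. The operator in Lemma B.2 is a variant of the Laplacian of Lévy (1951). The limits (8) and (9) are elementary counterparts of noncommutative residues (Connes, 1988; Fedosov et al., 1996). The trace-free part of (2) also occurs in two-dimensional Weyl geometry (Calderbank, 1998). The zero count combines the similarity principle (Vekua, 1962) with the Poincaré–Hopf theorem, a classical method in surface theory.
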